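# An asymptotically sharp eigenvalue bound for preconditioned reduced augmented systems arising from interior point methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Chai and Toh compute interior-point directions for a linear program with $m$ constraints from a reduced augmented system that retains $n_1$ columns of the constraint matrix. When their preconditioner is applied with its exact Schur complement, $n_1$ eigenvalues equal one and the remaining $m$ are real. We determine how closely these $m$ eigenvalues can be brought together by choosing the retained columns and their weights. For each $\kappa>1$ we give an explicit number $N_\kappa$, depending only on the current eigenvalues, such that at most $\lfloor N_\kappa\rfloor+1$ further columns bring the ratio of the largest to the smallest below $\kappa$. This holds for every constraint matrix of full row rank and every interior iterate. The count is asymptotically optimal in the worst case. For every spectrum with ratio above $\kappa$, repeated with sufficiently large multiplicity, there are problems for which $(1-\epsilon)N_\kappa$ columns do not suffice, even if the leading block of the preconditioner may be any matrix with a sufficiently sparse factor. It follows that the constant of Batson, Spielman and Srivastava for sparsifying general sums of rank-one matrices is asymptotically optimal.

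## 1 Introduction

Each step of an interior-point method (IPM) for linear programming (LP) requires the solution of a linear system built from the constraint matrix $A\in\mathbb R^{m\times n}$ and a positive diagonal matrix $D$. Near a solution, the entries of $D$ differ by many orders of magnitude. Krylov subspace methods then need a preconditioner, and many preconditioners work by treating a subset of the columns of $A$ exactly.

Chai and Toh [3] retain $n_1$ columns in a reduced augmented equation (RAE), and precondition it by replacing its leading block with a simple matrix $\widehat H$. Part (a) of their Theorem 1 shows that the preconditioned matrix has $n_1$ unit eigenvalues, and that the other $m$ are the real eigenvalues of an explicit matrix $Y$. The theorem gives no bound on the spread of these eigenvalues. When $D$ has two clusters and $\widehat H=\mu I$, where $\mu$ is the barrier parameter, they show that the eigenvalues of $Y$ approach either one or those of a matrix $W_{22}$. For degenerate problems, $W_{22}$ can be arbitrarily ill-conditioned. Retaining more columns should help, but it enlarges the matrix that has to be factorized.

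Earlier work describes parts of this trade-off. Basis preconditioners use exactly $m$ columns and admit bounds that depend on $A$ or on its dimensions [15, 17, 18]. The theorem of Batson, Spielman and Srivastava [1] attains any eigenvalue ratio $\kappa>1$ with $\lceil\beta_\kappa m\rceil$ weighted columns, where

$$\beta_\kappa=\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^2 .$$

Variants in [5, 12] can take advantage of a given approximation, at the price of constant factors. We know of no earlier result that identifies the optimal constant.

In this paper we identify it for every spectrum. For a list $\lambda=(\lambda_1,\dots,\lambda_d)$ of positive numbers, put $\xi_i=1/\lambda_i$ and

$$N_\kappa(\lambda)=\inf_{\ell<\xi_{\min},\ u>\xi_{\max}}\ \frac{(u-\kappa\ell)_+}{(\sqrt\kappa-1)^2}\sum_{i=1}^d\left(\frac1{\xi_i-\ell}+\frac1{u-\xi_i}\right).\tag{1}$$

The number $\ell$ may be negative. For a matrix with positive eigenvalues, $N_\kappa$ is evaluated on the list of its eigenvalues. Assuming that $A$ has full row rank, we prove the following.

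1. For every $D$, adding at most $\lfloor N_\kappa(Y)\rfloor+1$ columns and adjusting the scalings preserves the eigenvalue structure found in [3] and brings the ratio of the remaining eigenvalues below $\kappa$ (Theorem 1).
2. Along the central path, one fixed set of at most $\lfloor N_\kappa(W_{22})\rfloor+1$ additional columns serves for all sufficiently small $\mu$. If $W_{22}$ has order $d\ge1$, then $9d$ columns give a ratio below $4$ (Corollary 4.1).
3. For every spectrum with ratio above $\kappa$, the number $N_\kappa$ is optimal in the worst case as the multiplicities tend to infinity. This remains so if $\widehat H$ may have any sufficiently sparse factor, or if $\widehat H$ is any diagonal matrix and a sufficiently small fraction of outlying eigenvalues is ignored (Theorem 2).

The upper bound comes from optimizing the barrier argument of [1] for a nonzero starting matrix. The main new argument is the matching lower bound, which also shows that $\beta_\kappa$ cannot be improved for general vectors (Corollary 5.1). Our results describe what the preconditioner can attain. We do not claim that selecting the columns is cheaper than one direct solve. Part (b) of the theorem in [3], in which the leading block is kept exactly, is not treated.

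We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, $\mathcal N(\cdot)$ for the null space, and $t_+=\max(t,0)$. The symbols $\prec$ and $\preceq$ refer to the semidefinite order. For a positive list, or a matrix with positive eigenvalues, $\operatorname{cond}$ is the ratio of the largest value to the smallest.

Sections 2 and 3 set up the linear systems and the preconditioner. Section 4 reviews related methods and proves the upper bound. Section 5 proves its optimality, and section 6 concludes.

## 2 Problem formulation

We consider the LP

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},$$

where $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$ has full row rank. At a primal-dual iterate $(x,y,z)$ with $x,z>0$, let $D=\operatorname{diag}(z_i/x_i)$. The Newton direction satisfies

$$\begin{bmatrix}-D&A^T\\ A&0\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}g\\ r_p\end{bmatrix},$$

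where $g$ and $r_p$ are determined by the residuals. Elimination of $\Delta x$ gives the normal equations

$$\mathcal S\,\Delta y=h,\qquad \mathcal S=AD^{-1}A^T,\qquad h=r_p+AD^{-1}g.\tag{2}$$

Unless stated otherwise, $D$ is an arbitrary positive diagonal matrix.

## 3 Reduced augmented system

Choose a set $J$ of $n_1$ column indices. Let $A_1,D_1$ be the parts of $A,D$ indexed by $J$, and let $A_2,D_2$ be the remaining parts. For a positive diagonal matrix $E_1$ of order $n_1$, define

$$F_1=E_1+D_1,\qquad \Psi=D_1E_1^{-1},\qquad B=A_1F_1^{-1/2},\qquad H=BB^T+A_2D_2^{-1}A_2^T .$$

The RAE matrix of [3] and its preconditioner are

$$K=\begin{bmatrix}H&B\\ B^T&-\Psi\end{bmatrix},\qquad P_c=\begin{bmatrix}\widehat H&B\\ B^T&-\Psi\end{bmatrix},$$

where $\widehat H$ is symmetric positive definite. Applying $P_c^{-1}$ requires solves with $\widehat H$ and with the $n_1\times n_1$ matrix $\widehat S=B^T\widehat H^{-1}B+\Psi$.

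We call the triple $(J,E_1,\widehat H)$ a *design*. The empty set $J$ is allowed, and then $K=\mathcal S$ and $P_c=\widehat H$. By [3, Theorem 1(a)], the spectrum of $P_c^{-1}K$ consists of $n_1$ unit eigenvalues together with the eigenvalues of

$$Y=G+(I-G)\widehat H^{-1/2}H\widehat H^{-1/2},\qquad G=\widehat H^{-1/2}B\widehat S^{-1}B^T\widehat H^{-1/2}.$$

We need this result in the form below. The reduction is standard for constraint preconditioners; see [4, 7].

**Lemma 3.1** *For a given design, put*

$$\Omega=D_1^{-1}-F_1^{-1},\qquad M=\widehat H+A_1\Omega A_1^T.\tag{3}$$

*(a) $P_c^{-1}K$ is similar to $\operatorname{diag}(M^{-1}\mathcal S,\,I_{n_1})$, and $Y$ is similar to $M^{-1}\mathcal S$. Both are diagonalizable with positive eigenvalues.*

*(b) Every diagonal $\Omega$ with $0\prec\Omega\prec D_1^{-1}$ arises from some positive diagonal $E_1$.*

**Proof.** (a) We have $B\Psi^{-1}B^T=A_1\Omega A_1^T$, and hence $H+B\Psi^{-1}B^T=\mathcal S$. Therefore

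$$Z^TKZ=\operatorname{diag}(\mathcal S,-\Psi),\qquad Z^TP_cZ=\operatorname{diag}(M,-\Psi),\qquad Z=\begin{bmatrix}I&0\\ \Psi^{-1}B^T&I\end{bmatrix}.\tag{4}$$

This gives the first similarity. By the Woodbury formula, $I-G=\widehat H^{1/2}M^{-1}\widehat H^{1/2}$. Thus

$$Y=\widehat H^{1/2}M^{-1}(M-\widehat H+H)\widehat H^{-1/2}=\widehat H^{1/2}M^{-1}\mathcal S\,\widehat H^{-1/2}.$$

Finally, $M^{-1}\mathcal S$ is similar to $M^{-1/2}\mathcal SM^{-1/2}\succ0$.

(b) Take $E_1=(D_1^{-1}-\Omega)^{-1}-D_1$. ∎

**Remark 3.1** The solution of (2) is the first block of $K^{-1}[h;0]$. Since $Z^T[h;0]=[h;0]$, equation (4) shows that conjugate gradients for this system, preconditioned by $P_c$ and started from zero, reproduce the iterates for (2) preconditioned by $M$ (see [4, Proposition 2.5]). If $\operatorname{cond}(Y)\le\kappa$, then in exact arithmetic the relative $\mathcal S$-norm error after $j$ steps is at most $2\beta_\kappa^{-j/2}$. The $n_1$ unit eigenvalues play no part, so we do not require them to lie in the same interval as those of $Y$.

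## 4 Preconditioning approach

### 4.1 Existing preconditioners and selection methods

Keller, Gould and Wathen [11] described the spectrum of constraint preconditioners. Bergamaschi [2] and Notay [16] obtained bounds that allow both the leading block and the Schur complement to be approximated. These analyses take the blocks as given. Chiu and Zhang [4] proved bounds independent of the barrier parameter for a related system in semidefinite programming, under a two-cluster splitting and an injectivity assumption.

Oliveira and Sorensen [17] precondition with a basis of columns of $A$. Monteiro, O'Neal and Tsuchiya [15] proved that a maximum weight basis gives a bound independent of $D$, and Schork and Gondzio [18] obtained a stronger bound from a maximum volume basis. Neither bound can be made as close to one as desired.

Spectral sparsification [1] removes this limitation by using more than $m$ weighted columns. Kolla, Makarychev, Saberi and Teng [12] adapted the method to sums with a fixed part, and Cohen, Nelson and Woodruff [5] adapted it to matrices of small stable rank. Srivastava and Trevisan [20] proved lower bounds for graphs, and showed that the constant of [1] is optimal in an online model of vector selection. Our lower bound places no restriction on how the columns are found.

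We use the basic step of [1]. For a symmetric matrix $X$ with $\ell I\prec X\prec uI$, write

$$\Phi(X;\ell,u)=\operatorname{tr}(X-\ell I)^{-1}+\operatorname{tr}(uI-X)^{-1}.$$

**Lemma 4.1** ([1, Lemmas 3.3–3.5]) *Let $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\sum_iv_iv_i^T=I$. Suppose that $\ell I\prec X\prec uI$, and that $\delta_L,\delta_U>0$ satisfy*

$$\Phi(X;\ell,u)\le 1/\delta_L-1/\delta_U.$$

*Then there are an index $i$ and a number $t>0$ such that $X'=X+tv_iv_i^T$ satisfies*

$$(\ell+\delta_L)I\prec X'\prec(u+\delta_U)I,\qquad \Phi(X';\ell+\delta_L,u+\delta_U)\le\Phi(X;\ell,u).$$

### 4.2 Properties of the column count

The number $N_\kappa(\lambda)$ is unchanged if $\lambda$ is multiplied by a positive scalar. It is multiplied by $q$ if every entry is repeated $q$ times. Part (c) of the next lemma compares it with the effective dimension, the quantity that arguments based on stable rank produce.

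**Lemma 4.2** *Let $\kappa>1$, let $\lambda$ be a list of $d$ positive numbers, and put $\kappa_0=\operatorname{cond}(\lambda)$.*

*(a) $N_\kappa(\lambda)<\beta_\kappa d$. The supremum of $N_\kappa(\lambda)/d$ over all $d$ and all lists with $\kappa_0>\kappa$ is $\beta_\kappa$.*

*(b) If $\kappa<\kappa_0$, then $N_\kappa(\lambda)>0$ and $\liminf_{\kappa'\downarrow\kappa}N_{\kappa'}(\lambda)\ge N_\kappa(\lambda)$.*

*(c) Let*

$$e_\kappa=\frac{\kappa}{(\sqrt\kappa-1)^2}\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\kappa\lambda_{\min}} .$$

*Then $N_\kappa(\lambda)\le8e_\kappa$. If $\kappa_0\ge2\kappa$, then also $N_\kappa(\lambda)\ge e_\kappa/2$.*

**Proof.** Write

$$\phi(\xi)=\frac1{\xi-\ell}+\frac1{u-\xi}=\frac{u-\ell}{(\xi-\ell)(u-\xi)} .$$

(a) Take $\ell=-s$ and $u=\sqrt\kappa\,s$, with $s$ so large that $\xi_{\max}<u+\ell$. Then $\phi(\xi_i)<\phi(0)$, and $(u-\kappa\ell)\phi(0)=(\sqrt\kappa+1)^2$. This proves the inequality.

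For the supremum, take $\xi=(1,\zeta,\dots,\zeta)$ with $d\ge2$ and $0<\zeta<1/\kappa$. For any pair $(\ell,u)$ allowed in (1), put $s=\zeta-\ell>0$ and $t=u-\zeta>1-\zeta$. Then

$$u-\kappa\ell=t+\kappa s-(\kappa-1)\zeta\ \ge\ \frac{1-\kappa\zeta}{1-\zeta}\,(t+\kappa s).$$

Since $(t+\kappa s)(1/s+1/t)\ge(\sqrt\kappa+1)^2$, we obtain $N_\kappa(\lambda)\ge(d-1)\beta_\kappa(1-\kappa\zeta)/(1-\zeta)$. Let $\zeta\to0$ and $d\to\infty$.

(b) Every allowed pair has $u>\kappa\xi_{\min}$, so $(u-\kappa\ell)\phi(\xi_{\min})>\kappa$. Hence $N_\kappa(\lambda)>0$. Every allowed pair also has $\ell/u<1/\kappa_0$. For $\kappa<\kappa'<\kappa_0$ this implies

$$\frac{u-\kappa'\ell}{u-\kappa\ell}\ \ge\ \frac{\kappa_0-\kappa'}{\kappa_0-\kappa}.$$

The right side does not depend on the pair and tends to one as $\kappa'\downarrow\kappa$.

(c) Scale so that $\lambda_{\min}=1$, and hence $\xi_{\max}=1$. The pair $\ell=-1/\kappa$, $u=3$ gives $(u-\kappa\ell)\phi(\xi_i)\le8\kappa/(1+\kappa\xi_i)$, which proves the upper bound. If $\kappa_0\ge2\kappa$, every allowed pair has $u>1$ and $s:=1-\kappa\ell>1/2$. Therefore

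$$(u-\kappa\ell)\phi(\xi_i)\ \ge\ \frac{s}{\xi_i-\ell}\ \ge\ \frac{\kappa s}{\kappa\xi_i+s}\ \ge\ \frac{\kappa}{2(1+\kappa\xi_i)} .$$

Summing over $i$ proves the lower bound. ∎

### 4.3 Preconditioner design

**Proposition 4.1** *Let $M$ and $Q=\sum_{i=1}^nq_iq_i^T$ be symmetric positive definite. Let $\kappa>1$, and let $k>N_\kappa(M^{-1}Q)$ be an integer. Then there are a number $\tau>0$ and weights $s_i\ge0$, at most $k$ of them nonzero, such that*

$$\tau Q\ \prec\ M+\sum_is_iq_iq_i^T\ \prec\ \kappa\tau Q.$$

**Proof.** Put $X=Q^{-1/2}MQ^{-1/2}$ and $v_i=Q^{-1/2}q_i$. Then $\sum_iv_iv_i^T=I$, and the eigenvalues of $X$ are the reciprocals of those of $M^{-1}Q$. By (1) we can choose $\ell,u$ such that

$$\ell I\prec X\prec uI,\qquad (u-\kappa\ell)_+\,\Phi(X;\ell,u)\le k(\sqrt\kappa-1)^2 .$$

If $u\le\kappa\ell$, take $\tau=\ell$ and all $s_i=0$. Otherwise set

$$\delta_U=\frac{u-\kappa\ell}{k(\sqrt\kappa-1)},\qquad \delta_L=\frac{\delta_U}{\sqrt\kappa}.$$

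Then

$$\frac1{\delta_L}-\frac1{\delta_U}=\frac{k(\sqrt\kappa-1)^2}{u-\kappa\ell}\ \ge\ \Phi(X;\ell,u).$$

Thus Lemma 4.1 can be applied $k$ times in succession. This gives at most $k$ nonzero weights with

$$(\ell+k\delta_L)I\ \prec\ X+\sum_is_iv_iv_i^T\ \prec\ (u+k\delta_U)I .$$

The number $\tau=\ell+k\delta_L$ satisfies $\kappa\tau=\kappa\ell+\sqrt\kappa\,k\delta_U=u+k\delta_U>0$. Congruence by $Q^{1/2}$ completes the proof. ∎

**Theorem 1** *Let $A$ have full row rank, let $D$ be a positive diagonal matrix, and let $(J,E_1,\widehat H)$ be any design, with associated matrix $Y$. Let $\kappa>1$, and let $k>N_\kappa(Y)$ be an integer. Then there is a design $(J',E_1',\sigma\widehat H)$ with*

$$\sigma>0,\qquad J\subseteq J',\qquad |J'|\le|J|+k,$$

*whose preconditioned matrix is diagonalizable and has $|J'|$ eigenvalues equal to one. Its remaining $m$ eigenvalues are positive, and the ratio of the largest to the smallest is less than $\kappa$.*

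**Proof.** Apply Proposition 4.1 with $M$ from (3), $Q=\mathcal S$ and $q_i=D_{ii}^{-1/2}a_i$. This is permitted by Lemma 3.1(a). Let $J'=J\cup\{i:s_i>0\}$, and let $A_1'$ consist of the columns indexed by $J'$. We obtain a positive diagonal matrix $\Omega'$ such that

$$\tau\mathcal S\ \prec\ M':=\widehat H+A_1'\Omega'A_1'^T\ \prec\ \kappa\tau\mathcal S .$$

Choose $\sigma>0$ so small that $\sigma\Omega'_{ii}<1/D_{ii}$ for all $i\in J'$. By Lemma 3.1(b), there is an $E_1'$ such that the matrix (3) of the design $(J',E_1',\sigma\widehat H)$ is $\sigma M'$. By Lemma 3.1(a), the remaining eigenvalues lie strictly between $1/(\sigma\kappa\tau)$ and $1/(\sigma\tau)$. ∎

Toward the end of the IPM, only the degenerate directions need to be counted. Suppose that, for a fixed set $J$,

$$D_1=\mu\widetilde D_1(\mu),\qquad D_2=\mu^{-1}\widetilde D_2(\mu),\qquad \widetilde D_j(\mu)\to\widetilde D_j(0)\succ0\quad\text{as }\mu\downarrow0.\tag{5}$$

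This holds along the central path of a strictly primal-dual feasible LP, because that path converges to a strictly complementary solution [10]. The set $J$ is then the support of the primal limit.

Let $d=m-\operatorname{rank}A_1$, let the columns of $U_2$ be an orthonormal basis of $\mathcal N(A_1^T)$, and put

$$W_{22}=U_2^TA_2\widetilde D_2(0)^{-1}A_2^TU_2 .$$

This $d\times d$ matrix is positive definite because $A$ has full row rank. It is the limit of the matrix that appears in [3, Proposition 6.1].

**Corollary 4.1** *Assume (5) and $d\ge1$. Let $\kappa>1$, and let $k>N_\kappa(W_{22})$ be an integer. There are a set $J'\supseteq J$ with $|J'|\le|J|+k$ and numbers $\sigma,\rho>0$, all independent of $\mu$, with the following property. For every sufficiently small $\mu$, some design $(J',E_1',\sigma\mu I)$ has all $m$ remaining eigenvalues in $(\rho,\kappa\rho)$. In particular, $k=9d$ suffices for $\kappa=4$.*

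**Proof.** Apply Proposition 4.1 with $M=I_d$ and $Q=W_{22}$, the vectors $q_i$ being the columns of $U_2^TA_2\widetilde D_2(0)^{-1/2}$. After rescaling the weights, we obtain a matrix $\widehat W=I+\sum_{i\notin J}s_ia_ia_i^T$, with at most $k$ nonzero $s_i$, such that

$$\tau W_{22}\prec U_2^T\widehat WU_2\prec\kappa\tau W_{22}.\tag{6}$$

Write $S_j(\mu)=A_j\widetilde D_j(\mu)^{-1}A_j^T$, so that $\mathcal S/\mu=\mu^{-2}S_1(\mu)+S_2(\mu)$. Put $M_\mu=\sqrt\kappa\,\tau\mu^{-2}S_1(\mu)+\widehat W$. Then

$$M_\mu-\tau\mathcal S/\mu=(\sqrt\kappa-1)\tau\mu^{-2}S_1(\mu)+\big(\widehat W-\tau S_2(\mu)\big),$$

$$\kappa\tau\mathcal S/\mu-M_\mu=(\kappa-\sqrt\kappa)\tau\mu^{-2}S_1(\mu)+\big(\kappa\tau S_2(\mu)-\widehat W\big).$$

Each right side has the form $t(\mu)S_1(\mu)+R(\mu)$ with $t(\mu)\to\infty$. By (6), $R(0)$ is positive definite on $\mathcal N(S_1(0))=\mathcal N(A_1^T)$. Taking the Schur complement of this positive definite block shows that $t_0S_1(0)+R(0)\succ0$ for some $t_0$. By continuity, and since $S_1(\mu)\succeq0$, both right sides are positive definite for small $\mu$.

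Let $J'=J\cup\{i:s_i>0\}$. For a fixed small $\sigma>0$ and all small $\mu$, the column weights in $\sigma\mu M_\mu$ are smaller than the corresponding entries of $D^{-1}$. Lemma 3.1 now gives the assertion with $\rho=1/(\sigma\kappa\tau)$. The last statement follows from Lemma 4.2(a), since $\beta_4=9$. ∎

## 5 Optimality of the column count

We now construct problems on which no choice of columns and weights improves on $N_\kappa$. For random columns, convexity shows that equal weights and a scalar $\widehat H$ are best on average. The Marchenko–Pastur equation shows that this choice needs $N_\kappa$ columns. Concentration then transfers the conclusion to all designs at once.

The concentration of spectral statistics at the rate $e^{-cm^2}$ is due to Guionnet and Zeitouni [9]. The comparison of such probabilities with the size of a net goes back to Gluskin [8]. For a zero starting matrix, the agreement between the barrier bounds and the limiting extreme zeros of Laguerre polynomials was already noted in [1].

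Throughout this section we fix a positive list $\lambda=(\lambda_1,\dots,\lambda_d)$, a number $\kappa$ with $1<\kappa<\kappa_0=\operatorname{cond}(\lambda)$, and $\epsilon\in(0,1)$. By scaling we may assume that $\lambda_{\max}=1$, so that $1\le\xi_i\le\kappa_0$. For a positive integer $q$, put

$$m=qd,\qquad \alpha=(1-\epsilon)N_\kappa(\lambda)/d,\qquad k=\lfloor\alpha m\rfloor,\qquad T=16\kappa .$$

Let $\Xi$ be the diagonal matrix of order $m$ in which each $\xi_i$ is repeated $q$ times. A *Gaussian matrix* will mean a matrix with independent $N(0,1/m)$ entries.

Let $f(s)$ be the distance from $s$ to $[1,\kappa]$. For a symmetric matrix $X$ of order $m$, let $\varphi(X)$ be the mean of $f$ over the eigenvalues of $X$, and let $\varphi_1(X)$ be the mean of $\min(f,1)$. Since $f$ is convex, so is $\varphi$. Lidskii's inequality gives

$$|\varphi(X)-\varphi(X')|\le m^{-1}\|X-X'\|_*\le m^{-1/2}\|X-X'\|_F,\tag{7}$$

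and the same holds for $\varphi_1$. We use three published results.

**(F1)** [13, 19] Fix $\delta\ge0$ and $t>0$, and let $\Gamma_0$ be an $m\times k$ Gaussian matrix. As $q\to\infty$, the empirical eigenvalue distribution of $\delta\Xi+t\Gamma_0\Gamma_0^T$ converges weakly, in probability, to a nonrandom probability measure $\nu$. For $\operatorname{Im}z>0$, its transform $\chi(z)=\int(z-s)^{-1}d\nu(s)$ satisfies

$$\chi(z)=\frac1d\sum_{i=1}^d\frac1{\omega(z)-\delta\xi_i},\qquad \omega(z)=z-\frac{\alpha t}{1-t\chi(z)} .\tag{8}$$

**(F2)** [6], [14, Theorem 5.17] Let the real function $F$ be $\Lambda$-Lipschitz in the Frobenius norm. If its argument is a Gaussian matrix, or is Haar distributed on $SO(m)$, then for $s>0$,

$$\mathbb P(F\le\mathbb EF-s)\le\exp\big(-(m-2)s^2/(24\Lambda^2)\big).$$

**(F3)** [6, Theorem II.13] Let $p\ge j$ and $s>0$. With probability at least $1-2e^{-s^2/2}$, all singular values of a $p\times j$ matrix with independent $N(0,1)$ entries lie within $\sqrt j+s$ of $\sqrt p$.

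We begin with equal weights.

**Lemma 5.1** *There is a number $\gamma>0$ such that, for all sufficiently large $q$ and all $\delta,t\in[0,T]$,*

$$\mathbb E\,\varphi_1(\delta\Xi+t\Gamma_0\Gamma_0^T)\ge5\gamma .$$

**Proof.** Suppose not. Then the expectation tends to zero along a sequence $q\to\infty$ whose parameters converge to some $(\delta,t)\in[0,T]^2$. By (7) and $\mathbb E\operatorname{tr}\Gamma_0\Gamma_0^T\le\alpha m$, it also tends to zero along this sequence with the parameters fixed at $(\delta,t)$.

If $t=0$, all $\delta\xi_i$ lie in $[1,\kappa]$, which contradicts $\kappa<\kappa_0$. Hence $t>0$, and the measure $\nu$ in (F1) is supported in $[1,\kappa]$. Thus $\chi$ is analytic off this interval, positive on $(\kappa,\infty)$ and negative on $(-\infty,1)$. By continuity, (8) holds at every real $z\notin[1,\kappa]$ at which its denominators are nonzero.

We claim that

$$t\chi(z)<1\ \text{ and }\ \omega(z)>\delta\xi_{\max}\quad(z>\kappa),\qquad\qquad \omega(z)<\delta\xi_{\min}\quad(z<1).\tag{9}$$

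The set of $z>\kappa$ satisfying the first two inequalities is open and contains all large $z$. On this set, (8) gives

$$1-t\chi(z)\ge\frac{\alpha t}{z},\qquad \omega(z)-\delta\xi_{\max}\ge\frac1{d\,\chi(z)} .$$

The set is therefore also closed in $(\kappa,\infty)$, so it is the whole interval. On $(-\infty,1)$ the function $\omega$ is continuous, because $\chi<0$. The subset where $\omega<\delta\xi_{\min}$ is open and nonempty. It is relatively closed, because on it $\delta\xi_{\min}-\omega\ge1/(d|\chi|)$. This proves (9).

By Lemma 4.2(b), choose $\kappa'>\kappa$ with $N_{\kappa'}(\lambda)>\alpha d$. Choose $z_-<1$ such that $z_+=\kappa'z_->\kappa$, and put

$$\ell=\omega(z_-),\qquad u=\omega(z_+),\qquad r_\pm=z_\pm-\omega(z_\pm).$$

By (8) and (9), we have $r_\pm>0$ and $\alpha/r_\pm=1/t-\chi(z_\pm)$. Subtraction gives

$$\alpha d\left(\frac1{r_-}-\frac1{r_+}\right)=\sum_{i=1}^d\left(\frac1{\delta\xi_i-\ell}+\frac1{u-\delta\xi_i}\right).$$

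Moreover $u-\kappa'\ell=\kappa'r_--r_+$, and

$$(\kappa'r_--r_+)\left(\frac1{r_-}-\frac1{r_+}\right)=\kappa'+1-\frac{\kappa'r_-}{r_+}-\frac{r_+}{r_-}\le(\sqrt{\kappa'}-1)^2 .$$

It follows that

$$\frac{(u-\kappa'\ell)_+}{(\sqrt{\kappa'}-1)^2}\sum_{i=1}^d\left(\frac1{\delta\xi_i-\ell}+\frac1{u-\delta\xi_i}\right)\le\alpha d .$$

If $\delta>0$, the left side is the expression in (1), for $\kappa'$, at the allowed pair $(\ell/\delta,u/\delta)$. If $\delta=0$, then $\ell<0<u$, and the left side is the limit of that expression at $(\ell/\delta',u/\delta')$ as $\delta'\downarrow0$. In both cases $N_{\kappa'}(\lambda)\le\alpha d$, a contradiction. ∎

Given $\eta>0$ and an integer $C\ge\alpha$, call a triple $(L,J,w)$ *admissible* if

- $L\in\mathbb R^{m\times m}$ has at most $\eta m^2$ nonzero entries and $\|L\|^2\le T$;
- $J\subseteq\{1,\dots,Cm\}$ has $k$ elements, and $w\in[0,T]^k$.

A subscript $J$ on a matrix selects the columns indexed by $J$.

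**Lemma 5.2** *There is an integer $C\ge\alpha$ with the following property. For every sufficiently small $\eta>0$ and all sufficiently large $q$, there are matrices $O\in SO(m)$ and $V\in\mathbb R^{m\times Cm}$ such that:*

*(a) $VV^T=CI$;*

*(b) any $\lfloor\eta m\rfloor+1$ columns of $V$ form a matrix with smallest singular value at least $1/4$;*

*(c) $\varphi(X)\ge\gamma$ for every admissible triple, where*

$$X=\Xi^{1/2}O^TLL^TO\,\Xi^{1/2}+V_J\operatorname{diag}(w)V_J^T.\tag{10}$$

**Proof.** Choose $C\ge\max(\alpha,36)$ so large that $\theta=2/(\sqrt C-2)$ satisfies $9\theta T\alpha\le\gamma$. Note that $\theta\le1/2$, and put $R=\sqrt C+2$. Let $O$ be Haar distributed on $SO(m)$, and let $\Gamma$ be an independent $m\times Cm$ Gaussian matrix. The positive constants $c_1,c_2,c_3$ below do not depend on $q$ or $\eta$.

*Step 1: the expectation for a fixed triple.* Let $\widetilde\Gamma_J$ be the point nearest to $\Gamma_J$, in the Frobenius norm, in the convex set of matrices with spectral norm at most $R$. This projection is 1-Lipschitz and commutes with permutations of the columns. By (F3), $\widetilde\Gamma_J=\Gamma_J$ with probability at least $1-2e^{-m/2}$. For an admissible triple, define

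$$F=\varphi\Big(\Xi^{1/2}O^TLL^TO\,\Xi^{1/2}+\widetilde\Gamma_J\operatorname{diag}(w)\widetilde\Gamma_J^T\Big).$$

Let $\delta=\operatorname{tr}(LL^T)/m$, and let $t$ be the mean of the entries of $w$. Both lie in $[0,T]$. Since $\mathbb E\,O^TLL^TO=\delta I$, Jensen's inequality gives

$$\mathbb EF\ \ge\ \mathbb E\,\varphi\big(\delta\Xi+\widetilde\Gamma_J\operatorname{diag}(w)\widetilde\Gamma_J^T\big).$$

The right side is a convex function of $w$ that is invariant under permutations. It therefore does not increase when all entries of $w$ are replaced by $t$. Using $\varphi\ge\varphi_1$, $0\le\varphi_1\le1$ and Lemma 5.1, we obtain for large $q$

$$\mathbb EF\ge5\gamma-2e^{-m/2}\ge4\gamma .$$

*Step 2: concentration.* The argument of $\varphi$ in the definition of $F$ is $ZZ^T$, where now

$$Z=\big[\,\Xi^{1/2}O^TL,\ \ \widetilde\Gamma_J\operatorname{diag}(\sqrt w)\,\big],\qquad \|Z\|^2\le T(\kappa_0+R^2).$$

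We have $\|ZZ^T-Z'Z'^T\|_F\le(\|Z\|+\|Z'\|)\|Z-Z'\|_F$. Together with (7), this shows that $F$ is $c_1m^{-1/2}$-Lipschitz in each of $O$, $\Gamma_J$, $L$ and $\sqrt w$, for the Frobenius or Euclidean norm.

Apply (F2) with $s=\gamma/2$, first to $\Gamma_J$ with $O$ fixed, and then to the conditional expectation as a function of $O$. For every admissible triple and large $q$, this yields

$$\mathbb P(F<3\gamma)\le2e^{-c_2m^2}.\tag{11}$$

*Step 3: all triples at once.* Put $p=\lfloor\eta m^2\rfloor$. There are at most $(e/\eta)^{\eta m^2}$ choices of $p$ positions containing the support of $L$, and at most $2^{Cm}$ choices of $J$.

For each choice, the admissible pairs $(L,\sqrt w)$ lie in a ball of radius $\sqrt{T(1+\alpha)m}$ in $\mathbb R^{p+k}$. Take a maximal subset of these pairs with mutual distances greater than $\gamma\sqrt m/(8c_1)$. By comparison of volumes, it has at most $c_3^{\,p+k}$ elements, where $c_3\ge1$. The logarithm of the total number of selected triples is thus at most

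$$\eta\log(ec_3/\eta)\,m^2+(C\log2+\alpha\log c_3)\,m .$$

For small $\eta$, the coefficient of $m^2$ is less than $c_2/2$. By (11), with probability tending to one, $F\ge3\gamma$ at all selected triples. The Lipschitz bounds then give $F\ge2\gamma$ at every admissible triple.

*Step 4: normalization.* By (F3), with probability tending to one, the singular values of $\Gamma$ lie in $[\sqrt C-2,\sqrt C+2]$.

Let $j=\lfloor\eta m\rfloor+1$. For small $\eta$ and large $q$ we have $j\le m/16$. By (F3) with $s=\sqrt m/4$, a given set of $j$ columns of $\Gamma$ has all singular values in $[1/2,3/2]$, except with probability $2e^{-m/32}$. There are at most $(eCm/j)^j$ such sets. If $\eta\log(eC/\eta)<1/32$, then with probability tending to one all of them have this property.

Fix an outcome for which these two events and the event of Step 3 occur. Then $\widetilde\Gamma_J=\Gamma_J$ for all $J$. Define

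$$\Sigma=(\Gamma\Gamma^T/C)^{-1/2},\qquad V=\Sigma\Gamma .$$

Then (a) holds. Since $\|\Sigma-I\|\le\theta\le1/2$, (b) holds too.

For an admissible triple, the matrix $Q=\Gamma_J\operatorname{diag}(w)\Gamma_J^T$ has trace at most $3T\alpha m$, because every column of $\Gamma$ has norm at most $3/2$. Hence

$$\|\Sigma Q\Sigma-Q\|_*\le(2\theta+\theta^2)\operatorname{tr}Q\le9\theta T\alpha m\le\gamma m .$$

By (7), $\varphi(X)\ge F-\gamma\ge\gamma$, which proves (c). ∎

**Theorem 2** *Let $\lambda$ be a list of $d$ positive numbers, let $1<\kappa<\operatorname{cond}(\lambda)$, and let $0<\epsilon<1$. There are a number $\eta>0$ and an integer $C$ such that the following holds for all sufficiently large $q$, with $m=qd$.*

*There is a matrix $A\in\mathbb R^{m\times Cm}$ such that $AA^T$ has the eigenvalues $\lambda_i$, each repeated $q$ times, and such that, for $D=I$, every design with*

$$n_1\le(1-\epsilon)N_\kappa(AA^T)$$

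*has the following properties.*

*(a) If $\widehat H=LL^T$ for an $m\times m$ matrix $L$ with at most $\eta m^2$ nonzero entries, then $\operatorname{cond}(Y)>\kappa$.*

*(b) If $\widehat H$ is diagonal, then for every $\rho>0$, more than $\eta m$ eigenvalues of $Y$ lie outside $[\rho,\kappa\rho]$.*

**Proof.** We use the normalization fixed above. Take $C,\eta,O,V$ from Lemma 5.2, with $\eta$ so small that also $3\eta T(\kappa_0+C)<\gamma$. Put

$$A=C^{-1/2}O\,\Xi^{-1/2}V .$$

Then $\mathcal S=AA^T=O\,\Xi^{-1}O^T$ has the required eigenvalues, and the bound on $n_1$ means that $n_1\le k$.

Consider a design with $\widehat H=LL^T$, and let $M$ be given by (3). By Lemma 3.1, the eigenvalues of $X=\Xi^{1/2}O^TMO\,\Xi^{1/2}$ are the reciprocals of those of $Y$. After $J$ is enlarged to $k$ elements with zero weights, $X$ has the form (10) with $w\ge0$. Multiplication of $X$ by a positive scalar preserves this form and the sparsity pattern of $L$.

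(a) Suppose that $\operatorname{cond}(Y)\le\kappa$, and scale $X$ so that its spectrum lies in $[1,\kappa]$. Both terms of (10) are positive semidefinite. Since $\Xi\succeq I$, we get $\|L\|^2\le\kappa$. Since every column of $V$ has norm at least $1/4$, we get $w_i\le16\kappa$. The triple is therefore admissible. But $\varphi(X)=0$, which contradicts Lemma 5.2(c).

(b) Take $L$ diagonal, and suppose that after scaling at most $\eta m$ eigenvalues of $X$ lie outside $[1,\kappa]$.

At most $\eta m$ of the numbers $L_{ii}^2$ exceed $T$. Otherwise the first term of (10), and hence $X$, would have more than $\eta m$ eigenvalues above $\kappa$. Likewise, at most $\eta m$ of the $w_i$ exceed $T$. Otherwise Lemma 5.2(b) would give $\lfloor\eta m\rfloor+1$ eigenvalues above $T/16=\kappa$.

Replace these large entries of $L$ and $w$ by zero. The resulting triple is admissible once $m\ge1/\eta$. Its matrix $X'$ differs from $X$ by a semidefinite matrix of rank at most $2\eta m$. By interlacing, at most $3\eta m$ eigenvalues of $X'$ lie outside $[1,\kappa]$. Since $0\preceq X'\preceq T(\kappa_0+C)I$, we obtain

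$$\varphi(X')\le3\eta T(\kappa_0+C)<\gamma ,$$

which again contradicts Lemma 5.2(c). ∎

**Remark 5.1** For the matrix in Theorem 2, the design with $J=\emptyset$ and $\widehat H=I$ has $Y=AA^T$. Let $k_q$ be the least number of columns that always suffices for the conclusion of Theorem 1 when $Y$ has the eigenvalues $\lambda_i$, each repeated $q$ times. The two theorems give

$$\lim_{q\to\infty}\frac{k_q}{q}=N_\kappa(\lambda)\qquad\text{whenever }1<\kappa<\operatorname{cond}(\lambda).$$

**Remark 5.2** Corollary 4.1 is sharp in the same asymptotic sense. Take $A$ from Theorem 2, let $\mathbf 1$ be the vector of ones, and consider

$$\min\{\mathbf 1^Tx'+\mathbf 1^Tx'':\ x_0=1,\ Ax'-Ax''=0,\ (x_0,x',x'')\ge0\}.$$

Its central path is $x=(1,\mu\mathbf 1,\mu\mathbf 1)$, $y=(-\mu,0)$, $z=(\mu,\mathbf 1,\mathbf 1)$. Thus (5) holds with $W_{22}=2AA^T$. For diagonal $\widehat H$, the matrices $M$ and $\mathcal S$ are block diagonal. The columns $a_i$ and $-a_i$ contribute the same rank-one term, so Theorem 2 applies to the trailing block.

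**Corollary 5.1** *Let $\kappa>1$ and $0<\epsilon<1$. For arbitrarily large $m$, there are vectors $v_i\in\mathbb R^m$ with $\sum_iv_iv_i^T=I$ such that every choice of weights $s_i\ge0$ satisfying*

$$I\preceq\sum_is_iv_iv_i^T\preceq\kappa I$$

*has more than $(1-\epsilon)\beta_\kappa m$ nonzero weights.*

**Proof.** By Lemma 4.2(a), choose $\lambda$ with $\operatorname{cond}(\lambda)>\kappa$ and $N_\kappa(\lambda)\ge(1-\epsilon/2)\beta_\kappa d$. Apply Lemma 5.2 with $\epsilon/2$ in place of $\epsilon$, so that $\alpha\ge(1-\epsilon)\beta_\kappa$. Let the $v_i$ be the columns of $C^{-1/2}V$.

A sum as in the statement with at most $\alpha m$ nonzero weights has the form (10) with $L=0$. It is admissible, as in the proof of Theorem 2(a), and $\varphi$ vanishes on it. This contradicts Lemma 5.2(c). ∎

The vectors in Corollary 5.1 are dense, so it does not settle the corresponding question for graph Laplacians.

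## 6 Conclusions

We have supplemented the eigenvalue structure in [3, Theorem 1(a)] with a bound for the remaining $m$ eigenvalues. For any full-row-rank $A$ and any positive diagonal $D$, their ratio can be brought below $\kappa$ by retaining at most $\lfloor N_\kappa(Y)\rfloor+1$ further weighted columns. At the end of the central path, the number needed is controlled by the degenerate block $W_{22}$ alone. In the limit of large multiplicities, the count is optimal in the worst case for every spectrum whose ratio exceeds $\kappa$.

Three questions remain open. (a) The selection in Proposition 4.1 uses a factorization of $Q$, which in Theorem 1 is the normal matrix itself. A cheaper rule with the same constant would be needed for routine use. (b) The lower bound allows $n/m$ to be a large constant, and a smaller count may hold when this ratio is prescribed. (c) Theorem 2 concerns intervals containing the spectrum, and does not exclude faster Krylov convergence caused by gaps inside such an interval.

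## References

[1] J. Batson, D.A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM Journal on Computing, 41, 1704-1721, 2012.

[2] L. Bergamaschi, *On eigenvalue distribution of constraint-preconditioned symmetric saddle point matrices*, Numerical Linear Algebra with Applications, 19, 754-772, 2012.

[3] J.-S. Chai and K.-C. Toh, *Preconditioning and iterative solution of symmetric indefinite linear systems arising from interior point methods for linear programming*, Computational Optimization and Applications, 36, 221-247, 2007.

[4] H.-M. Chiu and R.Y. Zhang, *Well-conditioned primal-dual interior-point method for accurate low-rank semidefinite programming*, arXiv:2407.14013.

[5] M.B. Cohen, J. Nelson and D.P. Woodruff, *Optimal approximate matrix product in terms of stable rank*, Proceedings of ICALP, 2016.

[6] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 317-366, 2001.

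[7] A. Forsgren, P.E. Gill and J.D. Griffin, *Iterative solution of augmented systems arising in interior methods*, SIAM Journal on Optimization, 18, 666-690, 2007.

[8] E.D. Gluskin, *Diameter of the Minkowski compactum is approximately equal to $n$*, Functional Analysis and Its Applications, 15, 57-58, 1981.

[9] A. Guionnet and O. Zeitouni, *Concentration of the spectral measure for large matrices*, Electronic Communications in Probability, 5, 119-136, 2000.

[10] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, 1997.

[11] C. Keller, N.I.M. Gould and A.J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM Journal on Matrix Analysis and Applications, 21, 1300-1317, 2000.

[12] A. Kolla, Y. Makarychev, A. Saberi and S.-H. Teng, *Subgraph sparsification and nearly optimal ultrasparsifiers*, Proceedings of STOC, 2010.

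[13] V.A. Marchenko and L.A. Pastur, *Distribution of eigenvalues for some sets of random matrices*, Mathematics of the USSR-Sbornik, 1, 457-483, 1967.

[14] E.S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[15] R.D.C. Monteiro, J.W. O'Neal and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior-point methods*, SIAM Journal on Optimization, 15, 96-100, 2004.

[16] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM Journal on Matrix Analysis and Applications, 35, 143-173, 2014.

[17] A.R.L. Oliveira and D.C. Sorensen, *A new class of preconditioners for large-scale linear systems from interior point methods for linear programming*, Linear Algebra and its Applications, 394, 1-24, 2005.

[18] L. Schork and J. Gondzio, *Maintaining a basis matrix in the linear programming interior point method*, Technical Report ERGO-17-009, University of Edinburgh, 2017.

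[19] J.W. Silverstein and Z.D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, Journal of Multivariate Analysis, 54, 175-192, 1995.

[20] N. Srivastava and L. Trevisan, *An Alon-Boppana type bound for weighted graphs and lowerbounds for spectral sparsification*, Proceedings of SODA, 2018.
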